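# A Dimension-free Decomposition Method of Optimal Complexity for Distributionally-Robust Stochastic Mixed-integer Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor in the exponent, how many iterations decomposition needs to solve a distributionally-robust two-stage stochastic mixed-integer cone program to global accuracy $\varepsilon$. Luo and Mehrotra proved finite convergence for a binary first stage. With $n$ continuous first-stage variables, the known iteration bounds are of order $\varepsilon^{-n}$. We show that the dependence on $n$ can be removed. Suppose that each scenario has $\ell$ integer variables, that cut slopes have norm at most $L$, and that the first-stage set has diameter $D$. Then $2^{O(\ell L^2D^2/\varepsilon^2)}$ iterations of a deterministic algorithm give a certified $\varepsilon$-optimal solution, for any dimension, number of scenarios, cones and ambiguity set. We also give the rate in every fixed dimension and for mixed-binary first stages. Matching lower bounds hold for randomized decomposition methods, already on risk-neutral linear instances. Under the exponential time hypothesis, no algorithm of any kind improves the order of the exponent. For any fixed number $H$ of stages, the dimension-free complexity is $2^{\Theta(\ell (LD/\varepsilon)^{2(H-1)})}$.

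## 1 Introduction

We study the problem

$$
\begin{aligned}
\min_{w,y}\quad & F(w,y):=c_0^\top w+c^\top y+\max_{p\in\mathcal P}\sum_{\omega\in\Omega}p_\omega Q(w,y,\omega)\\
\text{s.t.}\quad & w\in\{0,1\}^{n_0},\quad y\in\mathcal Y(w)\subseteq\mathbb R^n .
\end{aligned}\tag{DR-TSS-MICP}
$$

The scenario set $\Omega$ is finite, and the ambiguity set $\mathcal P$ is a nonempty compact set of distributions on $\Omega$. Each $\mathcal Y(w)$ is compact and convex with Euclidean diameter at most $D$, and at least one is nonempty. The recourse function is

$$
\begin{aligned}
Q(w,y,\omega)=\min_{x=(z,x')}\quad & q^{\omega\top}x\\
\text{s.t.}\quad & W^\omega x+T^\omega y+S^\omega w-r^\omega\in\mathcal K^\omega,\\
& z\in\mathbb Z^\ell\cap[z^{L\omega},z^{U\omega}].
\end{aligned}\tag{1}
$$

Here $x'$ is continuous and of any dimension, and $\mathcal K^\omega$ is a closed convex cone. Products of cones allow linear, second-order and semidefinite constraints. We take $\ell,n\ge1$.

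Let $L$ bound the Euclidean norms of $c$ and of the $y$-coefficients of the Benders cuts (Assumption 1 below). For a target accuracy $\varepsilon$ we write

$$\kappa=LD/\varepsilon,\qquad K=2^\ell,\qquad \Lambda=\min\{\ell,n\}\,\kappa^2 .$$

An *iteration* solves every scenario problem once at one first-stage point. A *certified $\varepsilon$-solution* is a feasible point together with a lower bound on the optimal value that is within $\varepsilon$ of the objective value of that point.

### 1.1 Literature Review

Finite decomposition methods for a binary first stage go back to Laporte and Louveaux [18]. Sen and Sherali [22] derive cuts from dual solutions at the leaves of the second-stage branch-and-bound trees. Such leaf bounds originate in integer programming duality [25], and nonconvex master problems built from them appear in [9, 13]. Bansal et al. [4] treat distributionally-robust linear models. Luo and Mehrotra [20] extend the method of [22] to cone programs and general convex ambiguity sets. Their proof needs a binary first stage twice: every trial point must be an extreme point, and there must be finitely many trial points. Their experiments suggest that distributional robustness adds little difficulty.

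Continuous first-stage variables make the problem a nonconvex global optimization problem. Convergent methods use spatial branching [8], reverse-norm cuts [1], generalized conjugacy cuts [27], scaled cuts [23], ReLU cuts [11], or nonlinear multipliers [26]. The best iteration bounds we know are those of Zhang and Sun [27] and Leclère [19]. They rest on covering the state space and grow like $(LD/\varepsilon)^n$. Zhang and Sun show that their algorithm can need this many iterations on general Lipschitz problems. The exact methods for sums of pointwise minima of convex functions reviewed in [24] are also exponential in the dimension. Dimension-free bounds are known for *convex* recourse, with two stages [28] and with several stages [6, 17].

This paper starts from the conic leaf inequalities of [20] and makes the following contributions.

1. The worst-case number of iterations for (DR-TSS-MICP) is
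$$2^{n_0}\,(1+\Lambda/n)^{\Theta(n)}\tag{2}$$
(Theorems 2.1 and 4.1). This is at most $2^{n_0+O(\ell\kappa^2)}$ for every $n$, although the extensive form has $\ell|\Omega|$ integer recourse variables. The upper bound holds for every ambiguity set and every cone. The lower bound holds for a single distribution and linear constraints. Thus neither robustness nor conic constraints change the order of the exponent.
2. Adding one quadratic term to the classical nonconvex master problem already gives a dimension-free bound, with $\kappa^4$ in place of $\kappa^2$ (Theorem 2.2).
3. For a fixed number $H$ of stages, the dimension-free complexity is $2^{\Theta(\ell\kappa^{2(H-1)})}$ (Theorems 3.1 and 4.2).
4. Under the exponential time hypothesis, the exponent $\ell\kappa^2$ is optimal among all algorithms for explicitly given two-stage instances (Theorem 4.3).

We use several known ideas. The subgradient estimates are classical [21]. Doignon's theorem [12] was used for mixed-integer optimality certificates in [3]. Lemma 2.1 is the Maurey–Jones–Barron lemma [5]. Its use with kernels is known as herding [10] and has been applied to particle filters [16]. Enumerating the discrete choices on a few data points is a standard route to dimension-free clustering algorithms [2]. For maximum-margin clustering, running times exponential in the inverse squared margin, and a corresponding hardness result, are given in [15]. Lower bounds of order $2^{n_0}$ are known in mixed-integer convex optimization [7].

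Section 2 develops the two-stage algorithm, and Section 3 extends it to several stages. Section 4 proves the lower bounds. Section 5 concludes.

## 2 A Dimension-free Algorithm for the Two-stage Problem

### 2.1 Structure of the algorithm

We treat the at most $2^{n_0}$ feasible values of $w$ separately, and return the best solution and the smallest lower bound. We therefore fix $w$, absorb $S^\omega w$ into $r^\omega$, and write $F(y)$, $Q(y,\omega)$ and $\mathcal Y$. Let $\Pi$ denote Euclidean projection onto $\mathcal Y$.

The algorithm keeps a list of trial points and repeats the following steps.

1. At each trial point, solve the scenario problems by branch-and-bound and obtain a slope from each leaf (Section 2.2).
2. Keep at most $K$ slopes for each scenario (Section 2.3).
3. Combine them into one distribution of slopes, using a worst-case distribution of the scenarios (Section 2.4).
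4. Take a subgradient step along every slope, and thin the resulting points to a list of the original length (Section 2.5).

In each scenario, some leaf slope satisfies the subgradient inequality in the direction of a global minimizer. Not knowing which leaf it is costs a factor $K$ per step, and $O(\kappa^2)$ steps suffice. Thinning removes the dependence on $|\Omega|$.

### 2.2 Scenario-node based optimality constraint

Fix a trial point $\bar y\in\mathcal Y$ and a scenario, and omit the index $\omega$ on the data. A node $v$ of the branch-and-bound tree restricts $z$ to a box $[z^L_v,z^U_v]$. The dual of its continuous relaxation is

$$
\begin{aligned}
\max\quad&\gamma^\top(r-T\bar y)+\tau_L^\top z^L_v-\tau_U^\top z^U_v\\
\text{s.t.}\quad&W^\top\gamma+(\tau_L-\tau_U,\,0)=q,\qquad \gamma\in\mathcal K^*,\quad\tau_L,\tau_U\ge0 .
\end{aligned}\tag{3}
$$

**Assumption 1.** We have $\|c\|\le L$. For every feasible first-stage point, every scenario and every integer $z$ within its bounds, problem (1) with $z$ fixed has primal and dual optimal solutions of equal value, with $\|T^\top\gamma\|\le L$.

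For linear recourse, this holds for some $L$ whenever the problems with $z$ fixed are feasible and bounded. For cone programs with bounded variables, it holds for some $L$ under the strict feasibility assumption of [20], since compactness of $\mathcal Y$ then bounds the multipliers uniformly. If $y$ enters (1) only through a penalty $\sigma\|y-y'\|$ on a local copy $y'$, as in [27], then $\|T^\top\gamma\|\le\sigma$.

We fathom a node only when we have a feasible solution of (3) with $\|T^\top\gamma\|\le L$ whose value is at least the incumbent value. By Assumption 1, this is always possible once the box is a single integer point. At termination the leaf boxes cover all admissible integer vectors, and each leaf $v$ carries a dual solution $(\gamma_v,\tau_{Lv},\tau_{Uv})$ of value at least $Q(\bar y,\omega)$. Define

$$R_v=-T^\top\gamma_v,\qquad \psi_v(z)=\gamma_v^\top(r-T\bar y)+(\tau_{Lv}-\tau_{Uv})^\top z .$$

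The next proposition is the node inequality of [20], with its dependence on $z$ retained.

**Proposition 2.1.** *If $x=(z,x')$ and $Wx+Ty-r\in\mathcal K$, then $q^\top x\ge\psi_v(z)+R_v^\top(y-\bar y)$ for every leaf $v$. Moreover, $\psi_v(z)\ge Q(\bar y,\omega)$ for $z\in[z^L_v,z^U_v]$.*

*Proof.* Dual feasibility gives
$$q^\top x=\gamma_v^\top Wx+(\tau_{Lv}-\tau_{Uv})^\top z\ge\gamma_v^\top(r-Ty)+(\tau_{Lv}-\tau_{Uv})^\top z,$$
which is the first claim. On the box of $v$, the value $\psi_v(z)$ is at least the objective value in (3). ∎

### 2.3 Scenario based optimality constraint

Doignon's theorem [12] states the following. If finitely many convex sets in $\mathbb R^\ell$ have no common integer point, then some subfamily of at most $2^\ell$ of them has none.

**Proposition 2.2.** *There is a set $\mathcal L(\bar y,\omega)$ of at most $K$ leaves such that*
$$Q(y,\omega)\ge Q(\bar y,\omega)+\min_{v\in\mathcal L(\bar y,\omega)}R_v^\top(y-\bar y)\qquad\forall y\in\mathcal Y.\tag{4}$$

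*Proof.* By Proposition 2.1, the convex sets $C_v=\{z\in[z^L,z^U]:\psi_v(z)<Q(\bar y,\omega)\}$ have no common integer point. Let $\mathcal L(\bar y,\omega)$ index an inclusion-minimal subfamily with this property. It has at most $K$ members by Doignon's theorem.

Let $(z,x')$ be optimal for $Q(y,\omega)$. Then $z\notin C_v$ for some $v\in\mathcal L(\bar y,\omega)$, and the first claim of Proposition 2.1 for this $v$ gives (4). ∎

For binary recourse we may keep all leaves. In general, a minimal subfamily is found by trying to delete each leaf in turn, which requires integer feasibility tests in $\ell$ variables. Inequality (4) also shows that $Q(\cdot,\omega)$ is $L$-Lipschitz and $F$ is $2L$-Lipschitz on $\mathcal Y$.

### 2.4 Aggregated optimality constraint

Convexifying (4), as in [20, 22], loses tightness at points that are not extreme. We replace the minimum by an exponential average instead.

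**Definition 2.1.** Let $f$ be a function on a set $\mathcal Y$, and let $\beta>0$ and $\delta\ge0$. A *$(\beta,\delta)$-cut* of $f$ at $\bar y\in\mathcal Y$ consists of a *value* $U\ge f(\bar y)$ and a finitely supported distribution of *slopes* $g$ such that

$$\mathbb E\,e^{-\beta g^\top(y-\bar y)}\ \ge\ e^{\beta(U-\delta-f(y))}\qquad\forall y\in\mathcal Y.\tag{5}$$

All expectations in the algorithms are explicit finite sums, and nothing is sampled.

**Proposition 2.3.** *Fix $\beta>0$ and $\bar y$.*

*(a) The value $Q(\bar y,\omega)$ and the uniform distribution on the slopes in (4) form a $(\beta,\ln K/\beta)$-cut of $Q(\cdot,\omega)$.*

*(b) Suppose each $f_\omega$ has a $(\beta,\delta)$-cut $(U_\omega,\mu_\omega)$, and let $\bar p$ maximize $\sum_\omega p_\omega U_\omega$ over $\mathcal P$. Then $(\sum_\omega\bar p_\omega U_\omega,\ \sum_\omega\bar p_\omega\mu_\omega)$ is a $(\beta,\delta)$-cut of $f=\max_{p\in\mathcal P}\sum_\omega p_\omega f_\omega$.*

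*(c) Given $(\beta,\delta_i)$-cuts of $f_i$ for $i=1,2$, adding the values and adding independent slopes gives a $(\beta,\delta_1+\delta_2)$-cut of $f_1+f_2$.*

*Proof.* (a) An average of at most $K$ positive numbers is at least $1/K$ times the largest. Now apply (4).

(b) The value $U=\sum_\omega\bar p_\omega U_\omega$ is at least $f(\bar y)$. By (5) and Jensen's inequality,
$$
\mathbb E\,e^{-\beta g^\top(y-\bar y)}\ge\sum_\omega\bar p_\omega e^{\beta(U_\omega-\delta-f_\omega(y))}\ge e^{\beta(U-\delta-\sum_\omega\bar p_\omega f_\omega(y))}\ge e^{\beta(U-\delta-f(y))}.
$$

(c) Multiply the two inequalities (5). ∎

An affine function has a $(\beta,0)$-cut with a single slope. Hence one iteration gives a $(\beta,\ln K/\beta)$-cut of $F$ with slopes of norm at most $2L$. By part (b), the loss $\ln K/\beta$ is incurred only once, however many scenarios there are.

### 2.5 The algorithm and its properties

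**Lemma 2.1.** *Let $\xi$ be a finitely supported random vector in a Hilbert space, with $\|\xi\|\le R$. Choose $\xi_1,\xi_2,\dots$ successively from its support, with $\xi_j$ minimizing the norm of $Z_j=\sum_{i\le j}(\xi_i-\mathbb E\xi)$. Then*
$$\Big\|\frac1M\sum_{j=1}^M\xi_j-\mathbb E\xi\Big\|\le \frac R{\sqrt M}.$$

*Proof.* A minimum is at most an average, so $\|Z_j\|^2\le\mathbb E\|Z_{j-1}+\xi-\mathbb E\xi\|^2\le\|Z_{j-1}\|^2+R^2$. Hence $\|Z_M\|^2\le MR^2$. ∎

The selection uses only inner products. The map $\Psi(a)=(a^{\otimes j}/\sqrt{j!})_{j\ge0}$ satisfies $\langle\Psi(a),\Psi(b)\rangle=e^{a^\top b}$. For $\lambda>0$, the unit vectors $\xi(y)=e^{-\lambda\|y\|^2}\Psi(\sqrt{2\lambda}\,y)$ therefore satisfy
$$\langle\xi(y),\xi(y')\rangle=k(y,y'):=e^{-\lambda\|y-y'\|^2}.$$

We state the algorithm for a general objective, since it is used again in Section 3.

> **Algorithm 1.** Minimization of $f$ over $\mathcal Y$, given $(\beta,\delta)$-cuts with slopes of norm at most $G$, and a number of rounds $m$.
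>
> Set $\eta=D/(G\sqrt m)$, $\lambda=\beta/(2\eta)$ and $M=\lceil4e^{\beta GD\sqrt m}\rceil$. Let the list $\mathcal X_0$ consist of $M$ copies of a point of $\mathcal Y$.
>
> For $s=0,\dots,m-1$:
> 1. Compute a cut $(U(y),\mu_y)$ at each $y\in\mathcal X_s$.
> 2. Form the distribution of $y'=y-\eta g$, where $y$ is uniform on $\mathcal X_s$ and $g\sim\mu_y$.
> 3. Select $M$ points by applying Lemma 2.1 to $\xi(y')$.
> 4. Project these points onto $\mathcal Y$ to obtain $\mathcal X_{s+1}$.
>
> Return the smallest computed value $U$, a point at which it was obtained, and the bound $U-\delta-(\ln2)/\beta-GD/\sqrt m$.

**Lemma 2.2.** *Let $f$ be continuous on a compact convex set $\mathcal Y$ of diameter at most $D$. Algorithm 1 computes at most $mM$ cuts, and*
$$U-\min_{\mathcal Y}f\le\delta+\frac{\ln2}\beta+\frac{GD}{\sqrt m}.$$

*Proof.* Let $y^*$ minimize $f$, and put
$$\Phi_s=\frac1M\sum_{y\in\mathcal X_s}k(y,y^*),\qquad a=\tfrac12e^{-\lambda D^2},\qquad \rho=e^{\beta(U-\delta-\eta G^2/2-f(y^*))}.$$
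Then $\Phi_0\ge2a$ and $\Phi_s\le1$. Since $2\lambda D^2=\beta GD\sqrt m$, we also have $M^{-1/2}\le a$.

Expanding the square and using $2\lambda\eta=\beta$ gives
$$k(y-\eta g,y^*)\ge k(y,y^*)\,e^{-\beta g^\top(y^*-y)}\,e^{-\beta\eta G^2/2}.$$
By (5) and $U(y)\ge U$, the distribution in Step 2 satisfies $\mathbb E\,k(y',y^*)\ge\rho\Phi_s$. By Lemma 2.1 and the Cauchy–Schwarz inequality, Step 3 changes this average by at most $M^{-1/2}\le a$. Projection does not increase distances to $y^*$. Therefore
$$\Phi_{s+1}\ge\rho\Phi_s-a .$$

If $\rho\ge2$, then $\Phi_{s+1}-a\ge\rho(\Phi_s-a)$. It follows that $1\ge\rho^ma$, so $\ln\rho\le(\lambda D^2+\ln2)/m$. Whether or not $\rho\ge2$, we thus have $\ln\rho\le\lambda D^2/m+\ln2$. Dividing by $\beta$ gives
$$U-f(y^*)\le\delta+\frac{\eta G^2}2+\frac{D^2}{2\eta m}+\frac{\ln2}\beta .$$
The two middle terms sum to $GD/\sqrt m$. ∎

**Theorem 2.1.** *Let Assumption 1 hold and let $\kappa\ge2$. A certified $\varepsilon$-solution of (DR-TSS-MICP) can be computed deterministically within either of the following bounds:*

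*(a) $2^{n_0}\cdot4m\cdot4^{(\ell+1)m}$ iterations, arranged in $m=\lceil9\kappa^2\rceil$ parallel rounds;*

*(b) $2^{n_0}(1+\Lambda/n)^{Cn}$ iterations, where $C$ is an absolute constant.*

*Proof.* Fix $w$.

(a) Run Algorithm 1 with $G=2L$, $\beta=\sqrt m\,\ln(2K)/(LD)$ and $\delta=\ln K/\beta$. The gap in Lemma 2.2 is $3LD/\sqrt m\le\varepsilon$, and $M=4(2K)^{2m}$.

(b) By (a), $e^{C_0\ell\kappa^2}$ iterations suffice, for an absolute constant $C_0$. The set $\mathcal Y$ lies in a ball of radius $D$, so it can be covered by $(1+2D/r)^n$ balls of radius $r$. We may solve the problem separately on the intersection of $\mathcal Y$ with each ball. There are three cases.

If $\ell>n$, take $r=\varepsilon/(4L)$. Then $F$ varies by at most $\varepsilon$ on each piece, so one iteration per piece suffices. The total is $(1+8\kappa)^n\le(1+\kappa^2)^{2n}$, and $\kappa^2=\Lambda/n$.

If $\ell\le n$ and $\Lambda\le n$, use (a) and the inequality $\Lambda\ln2\le n\ln(1+\Lambda/n)$.

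If $\ell\le n<\Lambda$, take $r=D\sqrt{n/\Lambda}$. There are at most $(9\Lambda/n)^{n/2}$ pieces. On each piece $\kappa$ is replaced by $2rL/\varepsilon=2\sqrt{n/\ell}\ge2$, so (a) needs at most $e^{4C_0n}$ iterations. Since $1+\Lambda/n>2$, the product is $(1+\Lambda/n)^{O(n)}$. ∎

*Remark 2.1.* In part (a), the work outside the scenario problems consists of projections, linear optimization over $\mathcal P$, and a number of kernel evaluations polynomial in $M$, $K$ and $|\Omega|$. For binary recourse, a scenario problem requires fewer than $2K$ continuous cone programs. For fixed $n_0$, $\ell$ and $\kappa$, a global solution is therefore obtained from $O(|\Omega|)$ convex programs and polynomially many further operations.

### 2.6 A regularized master problem

Algorithm 1 always runs for its full length. We next analyze a conventional method, which stops as soon as its bounds meet. We again fix $w$.

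Start from any $y^1\in\mathcal Y$. An iteration at $y^i$, with worst-case distribution $p^i$, gives the function
$$\theta_i(y)=F(y^i)+c^\top(y-y^i)+\sum_\omega p^i_\omega\min_{v\in\mathcal L(y^i,\omega)}R_v^\top(y-y^i).$$
By (4), $\theta_i\le F$ on $\mathcal Y$, with equality at $y^i$. Put $\alpha=\varepsilon/D^2$. For $k\ge2$, let $y^k$ solve the master problem
$$h_k=\min_{y\in\mathcal Y}\Theta_k(y),\qquad\Theta_k(y)=\max_{i<k}\theta_i(y)+\frac\alpha2\|y-y^1\|^2 .$$
Stop when $F(y^k)\le\max_{i<k}\theta_i(y^k)+\varepsilon/2$.

**Theorem 2.2.** *Let Assumption 1 hold and let $\kappa\ge1$. This method stops with a certified $\varepsilon$-solution after $2^{O(\ell\kappa^4)}$ iterations.*

*Proof.* We always have $h_k-\varepsilon/2\le\min F$, and at termination $F(y^k)\le h_k+\varepsilon/2$. This gives the certificate.

Each $\Theta_k$ is Lipschitz on $\mathcal Y$ with constant $G=3L$. Put $r=\varepsilon/(8G)$ and $\delta=\alpha r^2/8$, so that $\delta\le\varepsilon/4$. The values $h_k$ are nondecreasing and lie in $[F(y^1)-2LD,\,F(y^1)]$. Cover this range by $O(\kappa^3)$ intervals of length $\delta$. Let $I$ be the set of nonterminal iterations whose values lie in one such interval, and let $k=\min I$. It suffices to bound $|I|$.

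For $i<j$ in $I$, failure of the stopping test at $i$ gives
$$\Theta_j(y^i)>h_i+\varepsilon/2\ge\Theta_j(y^j)+\varepsilon/4 .$$
Hence $\|y^i-y^j\|>2r$. We also have $\Theta_k(y^j)\le h_j\le h_k+\delta$ for every $j\in I$.

Consider the following random walk, started at $u_0=y^1$. At $u_s$, let $i<k$ be the first index maximizing $\theta_i(u_s)$. Draw $\omega\sim p^i$, draw $v$ uniformly from $\mathcal L(y^i,\omega)$, and set
$$g_s=c+R_v+\alpha(u_s-y^1),\qquad u_{s+1}=\Pi(u_s-\eta_sg_s),\qquad\eta_s=\frac2{\alpha(s+2)} .$$
Note that $\|g_s\|\le G$.

Fix $y=y^j$ with $j\in I$. The *guided* walk is defined in the same way, except that $v$ minimizes $R_v^\top(y-y^i)$. For the guided walk, the conditional mean of $(c+R_v)^\top(y-u_s)$ is at most $\theta_i(y)-\theta_i(u_s)$. Thus
$$\mathbb E[g_s^\top(y-u_s)\mid u_s]+\frac\alpha2\|y-u_s\|^2\le\Theta_k(y)-\Theta_k(u_s)\le\delta .$$
It follows that $e_s=\mathbb E\|u_s-y\|^2$ satisfies $e_{s+1}\le(1-\alpha\eta_s)e_s+2\eta_s\delta+\eta_s^2G^2$. By induction,
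$$e_s\le\frac{2\delta}\alpha+\frac{4G^2}{\alpha^2(s+1)}\qquad(s\ge1).$$
For $m=\lceil16G^2/(\alpha r)^2\rceil=O(\kappa^4)$ we get $e_m\le r^2/2$. By Markov's inequality, the guided walk has $\|u_m-y\|\le r$ with probability at least $1/2$.

Under the original walk, each $m$-step guided trajectory has at least $K^{-m}$ times its guided probability. So for every $j\in I$, the original walk has $\|u_m-y^j\|\le r$ with probability at least $K^{-m}/2$. These events are disjoint, which gives $|I|\le2K^m$. ∎

## 3 Generalization of the Decomposition Method to Multi-stage Programs

Consider a finite scenario tree with $H\ge2$ stages. No stagewise independence is assumed. A node $\nu$ before the last stage receives a state $u$ from its parent. It chooses a state $y$ in a nonempty compact convex set $\mathcal Y_\nu$ of diameter at most $D$. Its value function is

$$V_\nu(u)=\min_{y\in\mathcal Y_\nu}f_\nu(u,y),\qquad f_\nu(u,y)=Q_\nu(u,y)+\max_{p\in\mathcal P_\nu}\sum_{\nu'\text{ child of }\nu}p_{\nu'}V_{\nu'}(y).\tag{6}$$

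At the last stage $V_\nu(u)=Q_\nu(u)$, and at the root there is no $u$.

Each stage cost $Q_\nu$ is the value of a program of the form (1), with at most $\ell$ integer variables and with $(u,y)$ in place of $y$. We require Assumption 1 for it on the product of the two state sets. Constraints that link the states can be modeled by penalized copies, as in [27]. Each $V_\nu$ is then $L$-Lipschitz, and the minima in (6) are attained.

The main step is to show that the cuts of Definition 2.1 pass through the nonconvex minimization in (6). We first limit their number of slopes.

**Lemma 3.1.** *On a set of diameter at most $D$, a $(\beta,\delta)$-cut with slopes of norm at most $L$ can be reduced to a $(\beta,\delta+(\ln2)/\beta)$-cut that uses at most $B=\lceil4e^{4\beta LD}\rceil$ of these slopes.*

*Proof.* Let $b=\sqrt{\beta D/L}$. Then
$$e^{-\beta g^\top(y-\bar y)}=\langle\Psi(-bg),\ \Psi(\beta(y-\bar y)/b)\rangle,$$
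and both vectors have norm at most $e^{\beta LD/2}$. Apply Lemma 2.1 to $\Psi(-bg)$, and use the uniform distribution on the $B$ selected slopes. The left side of (5) changes by at most $e^{\beta LD}/\sqrt B\le e^{-\beta LD}/2$. It was at least $e^{-\beta LD}$, so at least half of it remains. ∎

**Lemma 3.2.** *Let $V(u)=\min_{y\in\mathcal Y}f(u,y)$, where $\mathcal Y$ is compact and convex with diameter at most $D$. Fix $\bar u$ and an integer $m\ge1$. Suppose that for every $y\in\mathcal Y$ we can compute a $(\beta,\delta)$-cut of $f$ at $(\bar u,y)$ with at most $B\ge2$ slopes $(a,g)$, where $\|a\|\le L$ and $\|g\|\le G$. Then at most $B^m$ such cuts give an $(m\beta,\ \delta+GD/\sqrt m)$-cut of $V$ at $\bar u$, with slopes of norm at most $L$.*

*Proof.* Let $\eta=D/(G\sqrt m)$ and fix $y_0\in\mathcal Y$. For $s=0,\dots,m-1$, let $(a_s,g_s)$ follow the slope distribution of the cut at $(\bar u,y_s)$, and put $y_{s+1}=\Pi(y_s-\eta g_s)$. Enumerating all trajectories requires at most $\sum_{s<m}B^s\le B^m$ cuts.

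Let $U$ be the smallest value among these cuts, so that $U\ge V(\bar u)$. We claim that $U$ and the distribution of $\bar a=\frac1m\sum_sa_s$ form the required cut.

Fix $u$, and let $y$ attain $V(u)$. By (5),
$$\mathbb E\big[e^{-\beta a_s^\top(u-\bar u)-\beta g_s^\top(y-y_s)}\,\big|\,\text{steps before }s\big]\ge e^{\beta(U-\delta-V(u))}.$$
Applying this for $s=m-1,\dots,0$ gives
$$\mathbb E\exp\Big(-m\beta\,\bar a^\top(u-\bar u)+\beta\sum_sg_s^\top(y_s-y)\Big)\ge e^{m\beta(U-\delta-V(u))}.\tag{7}$$

On every trajectory, $\|y_{s+1}-y\|^2\le\|y_s-y\|^2-2\eta g_s^\top(y_s-y)+\eta^2G^2$. Summing over $s$ yields
$$\sum_sg_s^\top(y_s-y)\le\frac{D^2}{2\eta}+\frac{m\eta G^2}2=GD\sqrt m .$$
Substituting this bound in (7) proves the claim. ∎

**Theorem 3.1.** *Let $\kappa\ge1$ and $m=\lceil9H^2\kappa^2\rceil$. A certified $\varepsilon$-solution of the root problem in (6) can be computed deterministically while solving the stage problem of each node at most*
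$$2^{\,9(\ell+1)m^{H-1}}$$
*times. This bound does not depend on the state dimensions, the branching of the tree, the cones or the ambiguity sets.*

*Proof.* Put $\varepsilon_0=LD/\sqrt m$, and for $2\le t\le H$ let
$$\beta_t=m^{H-t}\,\frac{\ln(2K)}{\varepsilon_0},\qquad\delta_t=(3(H-t)+1)\,\varepsilon_0 .$$
We construct $(\beta_t,\delta_t)$-cuts, with slopes of norm at most $L$, for the value functions at stage $t$. For $t=H$ they are given by Proposition 2.3(a).

Let $\nu$ be a node at stage $t$, where $2\le t<H$. To obtain a cut of $f_\nu$, proceed as follows:

- aggregate the cuts of the children by Proposition 2.3(b);
- reduce the result by Lemma 3.1;
- add a cut of $Q_\nu$ with parameter $\beta_{t+1}$, by Proposition 2.3(a) and (c).

This gives a $(\beta_{t+1},\delta_{t+1}+\varepsilon_0)$-cut whose slopes satisfy $\|a\|\le L$ and $\|g\|\le2L$. The number of slopes is at most
$$K\big\lceil4(2K)^{4m^{H-t-1/2}}\big\rceil\le(2K)^{6m^{H-t-1/2}}.$$
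Lemma 3.2 now gives a $(\beta_t,\delta_t)$-cut of $V_\nu$. It uses at most $(2K)^{6m^{H-t+1/2}}$ cuts of $f_\nu$, and each of these needs one stage problem at $\nu$ and one cut from each child.

At the root, Proposition 2.3 gives $(\beta_2,\ \delta_2+\ln K/\beta_2)$-cuts with slopes of norm at most $2L$. Run Algorithm 1 with these cuts. By Lemma 2.2, the gap is at most $\delta_2+3\varepsilon_0\le3H\varepsilon_0\le\varepsilon$, and at most $4m(2K)^{2m^{H-1}}$ cuts are used.

The number of solves at a node is at most the product of these counts along its path from the root. Since $m\ge36$, we have $\sum_{t=2}^{H-1}m^{H-t+1/2}\le m^{H-1}$. The product is therefore at most $4m(2K)^{8m^{H-1}}\le(2K)^{9m^{H-1}}$. ∎

## 4 Worst-case Instances and Lower Bounds

### 4.1 Decomposition methods

A *decomposition method* knows the first-stage data and the ambiguity set. It may be randomized and may perform unlimited computation, including the solution of nonconvex master problems. It learns about a scenario $\omega$ through *calls*.

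In a call, the method submits a binary vector $w$ and a closed proper convex function $\chi$ with domain in $\mathcal Y(w)$. The solver minimizes $Q(w,y,\omega)+\chi(y)$ over $y$. It returns a minimizer, the recourse value there, and the resulting leaf inequalities as affine functions of $(w,y)$. Ties between optimal primal or dual solutions are broken by the solver.

The indicator function of a point gives the calls used in [20] and in Section 2. Linear, quadratic and norm terms give the subproblems of Lagrangian, progressive hedging and augmented Lagrangian methods in the continuous variables. Some restriction on $\chi$ is needed, since otherwise $\chi$ could contain all the other scenarios.

In our instances, every scenario but one may be disclosed to the method. The remaining scenario is a linear program, so a call to it returns a minimizer and a supporting affine function.

### 4.2 Instance generation

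Let $m,d,N$ be positive integers. The cube $\mathcal C_d=[0,d^{-1/2}]^d$ has diameter one. Define
$$\varphi_d(y)=\frac1{N\sqrt{md}}\sum_{j=1}^d\sum_{k=1}^N|y_j-t_k|,\qquad t_k=\frac{k-1/2}{N\sqrt d},\qquad\Delta=\frac1{8N^2\sqrt m}.$$
Let $\Gamma\subset\mathcal C_d$ be the grid with coordinates in $\{k/(N\sqrt d):k=0,\dots,N\}$.

An affine function $a$ with $a\le\varphi_d$ on $\mathbb R^d$ is said to *detect* $\zeta\in\Gamma$ if $a(\zeta)>\varphi_d(\zeta)-\Delta$. Let $\varphi_d^\zeta$ be the pointwise supremum of the affine minorants of $\varphi_d$ that do not detect $\zeta$.

**Lemma 4.1.** *(a) The function $\varphi_d^\zeta$ is convex and polyhedral, with slopes of norm at most one. It satisfies $\varphi_d-\Delta\le\varphi_d^\zeta\le\varphi_d$ and $\varphi_d^\zeta(\zeta)=\varphi_d(\zeta)-\Delta$.*

*(b) If $a$ supports $\varphi_d$ at $y$ and does not detect $\zeta$, then $\varphi_d^\zeta(y)=\varphi_d(y)$ and $a$ supports $\varphi_d^\zeta$ at $y$.*

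*(c) An affine minorant of $\varphi_d$ detects at most a fraction $(N+1)^{-d/6}$ of $\Gamma$.*

*Proof.* (a) The coefficients of the admissible minorants form a polyhedron, and their slopes have entries of absolute value at most $(md)^{-1/2}$. If $a\le\varphi_d$, then $a-\Delta$ is admissible. The claims follow.

(b) We have $a\le\varphi_d^\zeta\le\varphi_d$, with equality at $y$.

(c) The function $\varphi_d-a$ is separable and nonnegative. It can therefore be written as $\sum_je_j(y_j)$, with each $e_j$ convex and nonnegative. The slope of $e_j$ jumps by $2/(N\sqrt{md})$ at each $t_k$. So on at least one side of $t_k$, the function $e_j$ grows at rate at least $1/(N\sqrt{md})$ as one moves away from $t_k$.

Any two distinct grid values lie on opposite sides of some $t_k$, each at distance at least $1/(2N\sqrt d)$ from it. At one of them, therefore,
$$e_j\ge\frac1{2N^2d\sqrt m}=\frac{4\Delta}d .$$
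Thus each coordinate has at most one *exceptional* grid value, at which $e_j<4\Delta/d$.

If $a$ detects $\zeta$, then more than $3d/4$ coordinates of $\zeta$ are exceptional. For uniform $\zeta$, the Chernoff bound shows that this has probability at most $e^{-dE}$, where
$$E=\frac34\ln\frac{3(N+1)}4+\frac14\ln\frac{N+1}{4N}.$$
For $N=1$ we have $E>0.13>\frac16\ln2$. For $N\ge2$ we have $E\ge\frac34\ln(N+1)-0.57\ge\frac16\ln(N+1)$. ∎

Next we express $-\varphi_d$ as an expected recourse function. Let $d=m\ell$, and split $y$ into blocks $y^{(1)},\dots,y^{(m)}$ of length $\ell$. For $i\le m$ and $k\le N$, scenario $(i,k)$ is

$$
\begin{aligned}
\min\quad&\ell^{-1/2}\sum_{j=1}^\ell x'_j\\
\text{s.t.}\quad&x'_j\ge y^{(i)}_j-t_k-2z_j,\qquad x'_j\ge t_k-y^{(i)}_j-2(1-z_j),\qquad z_j\in\{0,1\}\quad(j\le\ell).
\end{aligned}\tag{8}
$$

On $\mathcal C_d$ its value is $-\ell^{-1/2}\|y^{(i)}-t_k\mathbf 1\|_1$. The average over the $mN$ scenarios is $-\varphi_d(y)$. For each $j$, the two multipliers are nonnegative and sum to $\ell^{-1/2}$. Hence Assumption 1 holds with $L=1$.

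### 4.3 Two-stage programs

**Theorem 4.1.** *There is an absolute constant $c_1>0$ with the following property. Let $n_0\ge0$, $n,\ell\ge1$ and $\kappa\ge32$. Suppose a decomposition method makes at most $J$ calls to each scenario and returns an $\varepsilon$-optimal point with probability at least $1/2$, on every instance with these parameters that satisfies Assumption 1. Then*
$$J+1\ge2^{n_0-1}(1+\Lambda/n)^{c_1n}.$$
*This holds even if the instances are restricted to be linear and to have a singleton ambiguity set.*

*Proof.* By scaling we may take $L=D=1$ and $\varepsilon=1/\kappa$. Replacing $\ell$ by $\min\{\ell,n\}$, we may assume $\ell\le n$. Put
$$m=\min\{\lfloor n/\ell\rfloor,\ \lfloor\kappa^2/1024\rfloor\},\qquad d=m\ell,\qquad N=\Big\lfloor\big(\kappa/(32\sqrt m)\big)^{1/2}\Big\rfloor .$$
Then $m,N\ge1$ and $\varepsilon\le\Delta/4$. Let $c_0=0$, $c=0$ and $\mathcal Y(w)=\mathcal C_d$, with the other $n-d$ coordinates fixed at zero.

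Choose $(w^*,\zeta)$ uniformly from $\{0,1\}^{n_0}\times\Gamma$. Put $f_{w^*}=\varphi_d^\zeta$, and $f_w=\varphi_d$ for $w\ne w^*$. The scenarios (8) share probability $1/2$ equally. One further scenario $\omega_0$ has probability $1/2$ and value
$$Q(w,y,\omega_0)=\max_{w'\in\{0,1\}^{n_0}}\big\{f_{w'}(y)-\Delta\|w-w'\|_1\big\}.$$
For binary $w'$, the term $\|w-w'\|_1$ is affine in $w$ on the unit cube. So this is a finite maximum of affine functions whose $y$-slopes have norm at most one. It is thus the value of a linear program satisfying Assumption 1.

By Lemma 4.1(a), $Q(w,y,\omega_0)=f_w(y)$ for binary $w$. Hence
$$F(w,y)=\tfrac12\big(f_w(y)-\varphi_d(y)\big),\qquad\min F=-\Delta/2 .$$

For each possible call $(w,\chi)$ to $\omega_0$, fix a *default answer* that does not depend on $(w^*,\zeta)$. It consists of a minimizer $y$ of $\varphi_d+\chi$ and a support $a$ of $\varphi_d$ at $y$ with $-\nabla a\in\partial\chi(y)$. These exist because $\varphi_d$ is finite and $\chi$ is closed with bounded domain. The returned inequality is given by the function $(\tilde w,\tilde y)\mapsto a(\tilde y)-\Delta\|\tilde w-w\|_1$.

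By Lemma 4.1(b), the default answer is correct unless $w=w^*$ and $a$ detects $\zeta$. Call this event a *hit*. The solver gives the default answer whenever there is no hit.

Fix the random bits of the method and run it against the default answers. This produces at most $J$ pairs $(w,a)$. If the run outputs a point $(w,y)$, add one more pair by choosing a support $a$ of $\varphi_d$ at $y$. None of these pairs depends on $(w^*,\zeta)$.

If no pair is a hit, the actual run coincides with this run. Its output then has $F=0$ by Lemma 4.1(b), and is not $\varepsilon$-optimal. Lemma 4.1(c) and averaging over the random bits give
$$\tfrac12\le(J+1)\,2^{-n_0}(N+1)^{-d/6}.\tag{9}$$

It remains to show that $d\ln(N+1)$ is at least a constant times $n\ln(1+\Lambda/n)$. If $m=\lfloor\kappa^2/1024\rfloor$, then $d\ge\Lambda/2048$, while $n\ln(1+\Lambda/n)\le\Lambda$. Otherwise $m=\lfloor n/\ell\rfloor$ and $d\ge n/2$. In that case
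$$\Lambda/n\le\kappa^2/m\le1024(N+1)^4\le(N+1)^{14},$$
so $\ln(1+\Lambda/n)\le15\ln(N+1)$. ∎

Theorems 2.1 and 4.1 together prove (2).

### 4.4 Multi-stage programs

Calls to a node of a scenario tree are defined as in Section 4.1, with the state variables of the node in place of $y$.

**Theorem 4.2.** *Let $H\ge2$, $\kappa\ge32$ and $m=\lfloor\kappa^2/1024\rfloor$. There is a family of risk-neutral linear instances of (6), with state dimension at most $\ell m^{H-1}$, that has the following property. Any decomposition method that returns an $\varepsilon$-optimal root decision with probability at least $1/2$ on each instance needs, in the worst case, at least*
$$2^{\,\ell m^{H-1}/6-1}-1$$
*calls to one node.*

*Proof.* Take $N=1$, $L=\sqrt2$, $D=1$ and $d_t=\ell m^{H-t}$. The state set at stage $t<H$ is $\mathcal C_{d_t}$. We first build a tree in which each node before stage $H$ has $m$ equally likely children. The root has zero cost.

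At stage $H$, the $i$th child is scenario $(i,1)$ of (8), with $d=d_{H-1}$. At a stage $t$ with $2\le t<H$, split the incoming state $u$ into $m$ blocks of length $d_t$. Give the $i$th child the cost
$$Q(u,y)=(md_t)^{-1/2}\,\|y-\sqrt m\,u^{(i)}\|_1 .$$
This is the value of a linear program whose slopes have norm at most $\sqrt{1+1/m}\le\sqrt2$.

We claim that the expected future cost of the state $y$ at stage $t$ is $-\varphi_{d_t}(y)$. For $t=H-1$ this was shown in Section 4.2. Suppose it holds at a stage $t\ge2$.

The function $\varphi_{d_t}$ is $(md_t)^{-1/2}$-Lipschitz in the $1$-norm, and $\sqrt m\,u^{(i)}\in\mathcal C_{d_t}$. So $y=\sqrt m\,u^{(i)}$ is optimal at the $i$th child, with value $-\varphi_{d_t}(\sqrt m\,u^{(i)})$. The definition of $\varphi_d$ gives
$$\frac1m\sum_{i=1}^m\varphi_{d_t}(\sqrt m\,u^{(i)})=\varphi_{md_t}(u)=\varphi_{d_{t-1}}(u),$$
which proves the claim at stage $t-1$.

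Now halve the probabilities of the children of the root. Add one more child, with probability $1/2$, stage cost $\varphi_{d_1}^\zeta(u)$, and descendants of zero cost. The root objective becomes $\frac12(\varphi^\zeta_{d_1}-\varphi_{d_1})$, and $\Delta/2\ge2/\kappa>\varepsilon$. Only the added node depends on $\zeta$. The proof of (9), with $n_0=0$, $N=1$ and $d=d_1$, gives the bound. ∎

### 4.5 Explicitly given instances

The last lower bound applies to algorithms that read the entire input. We use the exponential time hypothesis [14]: for some $s>0$, no algorithm decides 3-SAT with $k$ variables in time $O(2^{sk})$.

**Theorem 4.3.** *Assume the exponential time hypothesis, and fix $\ell\ge1$. Consider risk-neutral linear instances of (DR-TSS-MICP) with rational data and $n_0=0$ that satisfy Assumption 1. For every $A\ge1$ there is $c_2>0$, independent of $\ell$, such that no algorithm approximates the optimal value of all these instances within $\varepsilon$ in time $O(2^{c_2\ell\kappa^2}\,\mathrm{size}^A)$.*

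*Proof.* Fix an integer $g$, to be chosen later. Take a formula with three literals per clause. After padding, its $k$ variables form $g$ groups of size $b$, where $\ell$ divides $b$.

Construct a map $\mathrm{enc}:\{0,1\}^b\to\{0,1\}^{10b}$ whose values have pairwise Hamming distance at least $10b/4$. Greedy selection does this in time $2^{O(b)}$, because a Hamming ball of radius $10b/4$ has at most $2^{8.2b}$ points.

The first-stage variables are distributions $\mu_1,\dots,\mu_g$ on the assignments of the groups, together with the vector
$$y=(\mathbb E_{\mu_1}\mathrm{enc},\dots,\mathbb E_{\mu_g}\mathrm{enc})\in[0,1]^d,\qquad d=10k .$$
For each clause we require that the probabilities of its three literals sum to at least one. The resulting polytope contains the uniform distributions, and its squared diameter is at most $d+2g\le2d$.

Split $y$ into $m=d/\ell$ blocks of length $\ell$. Use $m$ equally likely scenarios with values $-\|y^{(i)}-\frac12\mathbf 1\|_1$, modeled as in (8). Then $L=\sqrt\ell$, and the objective is
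$$F=-\frac\ell2+\frac1m\sum_{j=1}^d\min\{y_j,1-y_j\}.$$
If the formula is satisfiable, the optimal value is $-\ell/2$.

Suppose it is unsatisfiable, and take any feasible point. If every $\mu_i$ had an atom of mass greater than $2/3$, these atoms would form an assignment. A clause violated by that assignment would have literal probabilities summing to less than one. So some $\mu_i$ has no such atom.

Two independent draws from this $\mu_i$ differ with probability at least $1/3$. Their codewords therefore have expected distance at least $10b/12=d/(12g)$. This expected distance equals $\sum_j2y_j(1-y_j)$, summed over the coordinates of group $i$, and so it is at most $2\sum_{j=1}^d\min\{y_j,1-y_j\}$. Hence $F\ge-\ell/2+\ell/(24g)$.

Accuracy $\varepsilon=\ell/(72g)$ thus decides satisfiability. With $D=\sqrt{2d}$ we have $\ell\kappa^2=O(g^2k)$. The instance is constructed in time $2^{O(k/g)}\mathrm{poly}(k)$. Choose $g$ so large that the construction time and $\mathrm{size}^A$ are both $O(2^{sk/3})$. Then choose $c_2$ so small that $c_2\ell\kappa^2\le sk/3$. An algorithm with the stated running time would contradict the hypothesis. ∎

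## 5 Concluding Remarks

The leaves of a branch-and-bound tree contain enough information to solve distributionally-robust mixed-integer cone programs globally without covering the first-stage space. In high dimension, the complexity is governed by the number of integer variables in one scenario and by the ratio $LD/\varepsilon$. Ambiguity in the distribution does not change the order of the worst-case exponent, which is consistent with the computational observations in [20].

The results have limits. Assumption 1 excludes discontinuous recourse functions, and in a particular family of models $L$ or $D$ may grow with $n$. The constants in the exponents do not match, and the multi-stage exponents match only for fixed $H$. Algorithm 1 is designed for the worst case, and its list length is too large for direct use. The regularized master problem of Section 2.6 is closer to existing implementations. Its computational performance, and whether its exponent $\kappa^4$ can be reduced, remain open.
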